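# Tree Construction from Approximately Low-Rank Flattenings

Claude

*Autonomous unpublished manuscript*

Eriksson [2005] proposed judging the splits of a phylogenetic tree by how close the corresponding flattenings of the data are to rank $m$. For every fixed $m\ge2$, we give a polynomial-time algorithm that finds a tree with a small score of this kind, at a larger rank, whenever some tree has a sufficiently small score.

The input is an arbitrary tensor on $n$ taxa, listed by its nonzero entries, such as the pattern counts of an alignment. Suppose that some binary tree has all of its flattenings within relative Frobenius distance $(\eta/n)^C$ of rank $m$. Then the algorithm finds a binary tree with all of its flattenings within distance $\eta$ of rank $m^{35}$. The constant $C$ depends only on $m$.

The data need not come from a Markov model, and no gap between splits and non-splits is assumed. The rank obtained does not grow with $n$, and the tolerated error does not depend on the number of patterns or on any condition number. Under hypotheses this weak a generating tree need not be unique, so the guarantee concerns the score. The constant $C$ is very large, and the result is a theoretical one.

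We first define the score and discuss earlier work. Next we prove inequalities between approximate ranks of different flattenings and introduce a test on marginals of the data. The test yields a short list of partitions that describes every split of the unknown tree. We then assemble a tree from this list, and close with a consequence for sampled data.

## 1 The general Markov model and the SVD score

Let $\Sigma$ be a finite alphabet and $n\ge4$. For $A\subseteq[n]$ put $\mathcal H_A=\bigotimes_{i\in A}\mathbb C^\Sigma$. The flattening $\mathrm{Flat}_A(P)$ of a nonzero tensor $P\in\mathcal H_{[n]}$ is the matrix of its entries, with rows indexed by $\Sigma^A$ and columns by $\Sigma^{A^c}$. We write $\|P\|$ for the Frobenius norm.

**Definition 1** Let $\delta_r(A)$ be the Frobenius distance from $\mathrm{Flat}_A(P)/\|P\|$ to the matrices of rank at most $r$. For a binary tree $T$ with leaves $[n]$, let $\mathrm{score}_r(T)$ be the maximum of $\delta_r(A)$ over the splits $\{A,A^c\}$ of $T$.

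One singular value decomposition (SVD) computes $\delta_r(A)$. If $P$ comes from the general Markov model on $T$ with $m$ states at the internal nodes, then $\mathrm{score}_m(T)=0$ [Allman and Rhodes, 2008]. This remains true for singular transition matrices and after any recoding of the leaf states.

We count arithmetic operations and treat an SVD as an exact operation of polynomial cost.

**Theorem 2** *For every $m\ge2$ there are a constant $C$ and an algorithm with the following property. Given a list of the $L$ nonzero entries of $P$ and a number $0<\eta\le1$, the algorithm uses at most $(nL)^C$ operations. If some binary tree $T$ satisfies*
$$\mathrm{score}_m(T)\le(\eta/n)^C,$$
*then it returns a binary tree $T'$ with $\mathrm{score}_{m^{35}}(T')\le\eta$.*

Eriksson's algorithm repeatedly joins the pair of subtrees with the smallest $\delta_m$. It has no such guarantee, even for exact data.

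**Example 3** Let $n$ be even, $\Sigma=\{0,1\}$ and $m=4$. Let $P$ be the sum of the $n-1$ patterns with exactly two ones, in adjacent positions. The caterpillar in the natural order has score zero. Every pair of taxa also has $\delta_4=0$, so the greedy algorithm may begin with the cherries of any perfect matching.

Take a random matching. A fixed set of size between $n/3$ and $2n/3$ is a union of matched pairs with probability $e^{-\Omega(n)}$. Only $e^{O(c\log(1/c))n}$ sets separate fewer than $cn$ adjacent positions. So for a small $c>0$ and large $n$, there is a matching such that every tree with these cherries has a split separating $cn$ adjacent positions. Its flattening contains an identity submatrix of order at least $cn/3$. The score of the tree at any fixed rank therefore stays bounded away from zero.

When the transition matrices are positive and invertible, the rank of a flattening is $m$ raised to the parsimony score of the partition [Casanellas and Fernández-Sánchez, 2011, Snyman et al., 2021]. Greedy joining is then consistent. Finite-sample guarantees for related methods assume quantitative forms of invertibility [Mossel and Roch, 2006, Anandkumar et al., 2011, Jaffe et al., 2021], although two-state models can be learned without it [Cryan et al., 2001].

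The same problem arises in choosing the tree of a tree tensor network [Van den Nest et al., 2007, Ballani and Grasedyck, 2014]. Approximation on a given tree is treated in [Grasedyck, 2010, Cedillo Vayson de Pradenne and Cotler, 2026]. Cohen [2026] learns the tree from copies of a quantum state, in terms of a gap parameter.

The closest work in method concerns integer-valued symmetric submodular functions. Their branch-width can be approximated by recursive splitting [Oum and Seymour, 2006]. Their cuts of bounded value are described by polynomially many partitions [Oum and Sokołowski, 2026], which extends a theorem of [Bojańczyk et al., 2025]. Our two stages are modeled on these results. Their proofs do not apply here, since even the logarithm of the exact rank of a flattening fails to be submodular [Cadney et al., 2014].

## 2 Flattenings and approximate rank conditions

From now on $\|P\|=1$. Put $\rho=PP^*$ and $\rho_A=\mathrm{Flat}_A(P)\mathrm{Flat}_A(P)^*$. Thus the *marginal* $\rho_A$ is the partial trace of $\rho$ over $A^c$. If $\mathrm{tail}_r$ denotes the sum of all but the $r$ largest eigenvalues, then $\delta_r(A)^2=\mathrm{tail}_r(\rho_A)$.

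The letter $C$ denotes constants that may change from line to line. In this section they depend only on the parameters $k,N,a,r$ in each statement, and never on the dimensions of the spaces.

For $u=(u_1,\dots,u_k)$, let $\mathrm{vol}(u)=\|u_1\wedge\dots\wedge u_k\|^2$ be the Gram determinant. On a tensor product, let $g_J$ be the map that applies independent standard complex Gaussian functionals to the factors in $J$. Note that $\mathbb E\|g_Jv\|^2=\|v\|^2$.

**Lemma 4** *Let $u_1,\dots,u_k$ be linearly independent vectors in a tensor product of $N$ finite-dimensional Hilbert spaces. There is a set $Y$ of at most $k$ factors such that, for every $J$ disjoint from $Y$:*

(a) $\mathbb E\,\mathrm{vol}(g_Ju)\ge\mathrm{vol}(u)/C$;

(b) *with probability at least $1/C$, we have $\|g_Jv\|\ge\|v\|/C$ for all $v$ in the span of $u$.*

*Proof* We may assume that $u$ is orthonormal. Let $G$ have $s$ rows and independent complex Gaussian entries of variance $1/s$. Wick's formula gives
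$$\mathbb E\,(G^*G)^{\otimes k}=\sum_{\pi\in S_k}s^{\mathrm{cycles}(\pi)-k}\,\pi\ \preceq\ k!\,I,\tag{1}$$
where $\pi$ permutes the $k$ copies. So applying $G$ to one factor multiplies the expected volume by at most $k!$. For (a), it therefore suffices to bound $f(u)=\sum_{|Y|\le k}\mathbb E\,\mathrm{vol}(g_{Y^c}u)$ from below.

First we show that $f$ is positive on every independent tuple. Apply functionals $z_j$ with indeterminate coefficients to the factors $j\notin Y$. Let $\mathcal R_Y$ be the space of linear relations among the resulting $k$ vectors, over the field of rational functions. Then $\mathcal R_{Y\cup j}\subseteq\mathcal R_Y$, and the reduced echelon basis of $\mathcal R_{Y\cup j}$ does not involve $z_j$. If equality holds for all $j\notin Y$, the reduced echelon basis of $\mathcal R_Y$ is constant. Its elements are then relations among the $u_i$, so $\mathcal R_Y=0$. Starting from $Y=\emptyset$, we thus reach $\mathcal R_Y=0$ after adding at most $k$ factors.

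Now apply independent matrices as in (1) to all $N$ factors, and call their tensor product $G$. The case $k=2$ of (1) gives
$$\mathbb E\,|\langle Gu_i,Gu_j\rangle-\langle u_i,u_j\rangle|^2\le(1+1/s)^N-1.$$
For a suitable $s=s(k,N)$, the Gram matrix of $Gu$ is within $1/2$ of $I$ in operator norm with probability at least $1/2$. Such tuples in $(\mathbb C^s)^{\otimes N}$ form a compact set, on which $f$ is continuous and positive. Hence $\mathbb Ef(Gu)\ge1/C$. A Gaussian functional composed with one of these matrices is a Gaussian functional times an independent scalar with bounded moments. So (1) also gives $\mathbb Ef(Gu)\le Cf(u)$, which proves (a).

For (b), put $Z=\sum_i\|g_Ju_i\|^2$. Then $\mathrm{vol}(g_Ju)\le Z^k$, and $\mathbb EZ^{2k}\le C$ by (1). By the Paley–Zygmund and Markov inequalities, with probability at least $1/C$ the volume is at least $1/C$ and $Z\le C$. These bounds give a lower bound on the smallest eigenvalue of the Gram matrix. ∎

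The exact case of part (b) of the next lemma is due to [Cadney et al., 2014].

**Lemma 5** (a) *If $A$ and $B$ are disjoint, then $\delta_{ab}(A\cup B)\le\delta_a(A)+\delta_b(B)$. The same bound holds for $A\setminus B$ if $B\subseteq A$.*

(b) *For all $A$ and $B$, we have $\delta_{ab}(A\cap B)\le C(\delta_a(A)+\delta_b(B))$.*

*Proof* For (a), project onto the leading eigenspaces of $\rho_A$ and $\rho_B$. The second assertion follows by taking complements.

For (b), let $P'$ be the best approximation to $P$ of rank at most $a$ along $A$. Write $P'=P''+\nu$, where $P''$ has rank at most $b$ along $B$ and $\|\nu\|\le\delta_a(A)+\delta_b(B)$. Let a subscript $y$ denote a column of the flattening along $A$. Each $P''_y$ has rank at most $b$ along $A\cap B$.

The pairs $(P'_yP_y'^*,\|\nu_y\|^2)$ lie in a real space of dimension at most $a^2+1$. By Carathéodory's theorem for cones, we can keep at most $a^2+1$ columns and rescale them without changing the sum of these pairs. Among the rescaled $P'_y$, choose a basis of maximal volume for their span. The others are combinations of this basis with coefficients of modulus at most 1.

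Let $\Pi$ project $\mathcal H_{A\cap B}$ onto the sum of the column spaces of the $P''_y$ with $y$ in the basis. It has rank at most $ab$, and $\|(I-\Pi)P'\|^2\le a(a^2+1)\|\nu\|^2$. ∎

The next lemma is what keeps ranks from growing when sets are cut repeatedly.

**Lemma 6** *Suppose that $\delta_a(A)\le\xi$ and that $I_1,\dots,I_{a+1}$ are disjoint sets with $\delta_b(I_j)\le\xi$. Then $\delta_b(A\cap I_j)\le C\xi$ for some $j$.*

*Proof* Let $P'$ be as in the previous proof. Apply Lemma 4 to a basis of its row space in $\mathcal H_{A^c}$, taking as factors the sets $I_j\setminus A$ and the rest of $A^c$. Some factor $I_j\setminus A$ is not in $Y$. Let $P''$ be the best approximation to $P$ of rank at most $b$ along $I_j$.

By Lemma 4(b) and Markov's inequality, there is a functional $g$ on this factor that is bounded below by $1/C$ on the row space and satisfies $\|g(P'-P'')\|\le C\xi$. So there is a map $\Theta:\mathcal H_{A^c\setminus I_j}\to\mathcal H_{A^c}$ of norm at most $C$ with $\Theta gP'=P'$. The tensor $\Theta gP''$ has rank at most $b$ along $A\cap I_j$ and lies within $C\xi$ of $P$. ∎

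**Lemma 7** *Consider a tensor product of at most $n$ finite-dimensional Hilbert spaces, and let $U$ range over sets of at most $r+1$ factors.*

(a) *If $\sigma\succeq0$ has trace 1, then $\mathrm{tail}_r(\sigma)^r\le n^C\max_U\mathrm{tail}_r(\sigma_U)$.*

(b) *If each $\Pi_U$ is an orthogonal projection of rank at most $r$ on the factors in $U$, then $H=\sum_U(I-\Pi_U)$ has at most $r$ eigenvalues below $n^{-C}$.*

*Proof* Put $k=r+1$, and let $e(\sigma)$ be the $k$th elementary symmetric function of the eigenvalues. Then $k!\,e(\sigma)$ is the probability that $k$ independent indices drawn from the spectrum are distinct. Every set of $k$ indices includes one outside the first $r$. These two facts give
$$\mathrm{tail}_r(\sigma)^r/k!\le e(\sigma)\le\mathrm{tail}_r(\sigma).$$

If there are more than $k$ factors, divide them into $k+1$ groups of nearly equal size. Write $\sigma=\sum v_iv_i^*$. By the Cauchy–Binet formula, $e(\sigma)$ is the sum of the volumes of all $k$-subsets of the $v_i$. It also equals the trace of $\sigma^{\otimes k}$ against the antisymmetrizing projection. Lemma 4(a) and then (1) give
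$$e(\sigma)\le C\sum_Y\mathbb E\,e(g_{Y^c}\sigma g_{Y^c}^*)\le C\sum_Ye(\sigma_Y),$$
where $Y$ ranges over unions of at most $k$ groups. Each $Y$ omits at least a fraction $1/(2k+2)$ of the factors. Iterating $O(\log n)$ times proves (a).

For (b), let $\sigma$ be the average of the projections onto $r+1$ orthonormal eigenvectors of $H$ with eigenvalues below $x$. Then $\mathrm{tail}_r(\sigma_U)\le x$ and $\mathrm{tail}_r(\sigma)=1/(r+1)$, so (a) bounds $x$ from below. ∎

## 3 Marginals and probes

A split of the tree can be tested on a marginal without knowing where the remaining taxa lie. This section sets up such a test.

Let $\|\cdot\|_1$ be the trace norm. An *observable* is an operator of operator norm at most 1, not necessarily Hermitian. If $E$ acts on $\mathcal H_S$ and $O$ acts on some of the taxa in $S$, then $E[O]$ is the partial trace of $EO$ over those taxa. For an observable, $\|E[O]\|_1\le\|E\|_1$.

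The *product rank* of $E$ across $F$ is the least number of terms in an expression $E=\sum U_i\otimes V_i$, with $U_i$ acting on $S\cap F$ and $V_i$ on $S\setminus F$. If $\delta_m(F)\le\epsilon$, then $\rho$ is within $2\epsilon$ in trace norm of product rank $m^2$ across $F$. This property passes to marginals, and to contractions with observables that are products across $F$.

**Lemma 8** *If $E$ is within $\zeta$ in trace norm of product rank at most $q$, there are observables on the two sides with $|E[O\otimes O']|\ge\|E\|_1/q-2\zeta$.*

*Proof* Write the approximation as $E'=\sum_{i\le q}U_i\otimes V_i$, where the $U_i$ form an Auerbach basis of their span in the trace norm. The coordinate functionals extend to observables $O_i$, so $V_i=E'[O_i]$. Some $V_i$ has trace norm at least $\|E'\|_1/q$. Take $O=O_i$ and an observable $O'$ attaining this norm. ∎

Such observables can be found by the efficient rounding of the noncommutative Grothendieck inequality [Naor et al., 2014].

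**Theorem 9** *There is a polynomial-time algorithm that, given a bilinear form on complex square matrices, finds a pair of unitary matrices on which the modulus of the form is at least an absolute constant times its maximum over all such pairs.*

The maximum over unitaries equals the maximum over observables, by convexity.

We now fix thresholds. Let $C_1$ be a large constant, and put
$$\gamma_1=\eta,\qquad\Lambda_r=n/\gamma_r,\qquad\theta_r=\Lambda_r^{-C_1},\qquad\gamma_{r+1}=\gamma_r\theta_r^2,\qquad\epsilon=\gamma_{m^2+1}^2.$$
Then $\epsilon$ is at least a constant power of $\eta/n$. **Through Section 5, $T$ is a tree with $\mathrm{score}_m(T)\le\epsilon$.**

We drop the subscript $r$ when it is understood. The notation $x\lesssim y$ means $x\le\Lambda^Cy$, where $C$ depends on $m$ but not on $C_1$. We choose $C_1$ last, large enough that each of the finitely many quantities $\Lambda^C\theta^c$ with $c>0$ appearing below is less than $1/2$.

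**Definition 10** A *probe* of order $r$ consists of disjoint sets $X_0,Y_0$, observables $\alpha_1,\dots,\alpha_r$ on $X_0$ and observables $\beta_1,\dots,\beta_r$ on $Y_0$. We require that $\alpha_1$ and $\beta_1$ be identities and that the matrix $M=(\rho_{X_0\cup Y_0}[\alpha_a\otimes\beta_b])_{ab}$ satisfy $|\det M|\ge\gamma_r$. A pair of sets $(X,Y)$ *agrees with* $B$ if $X\subseteq B$ and $Y\subseteq B^c$. A probe agrees with $B$ if $(X_0,Y_0)$ does.

Fix a probe of order $r\le m^2$, and write disjoint unions by juxtaposition. For disjoint sets $X\supseteq X_0$, $Y\supseteq Y_0$ and $S$, define a row vector, a matrix and a column vector of operators:
$$\lambda(X)=(\rho_{XY_0}[\beta_b])_b\,M^{-1},\quad\Gamma(S)=(\rho_{X_0SY_0}[\alpha_a\otimes\beta_b])_{ab}\,M^{-1},\quad\mu(Y)=(\rho_{X_0Y}[\alpha_a])_a.$$
These resemble the observable operators of a hidden Markov model [Hsu et al., 2012]. In products of such arrays, entries are multiplied by tensor product. The norm of an array is the largest trace norm of an entry, and all three norms are $\lesssim1$. Put
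$$E(X,Y)=\rho_{XY}-\lambda(X)\mu(Y),\qquad\Delta(S,S')=\Gamma(SS')-\Gamma(S)\Gamma(S').$$
Say that $(X,Y)$ *passes* if $\|E(X,Y)\|\le\theta$, and *fails* otherwise. Contracting with the $\beta_b$, with the $\alpha_a$, or with both gives
$$\begin{aligned}\|\lambda(XS)-\lambda(X)\Gamma(S)\|&\lesssim\|E(X,SY)\|,\\ \|\mu(SY)-\Gamma(S)\mu(Y)\|&\lesssim\|E(XS,Y)\|,\\ \|\Delta(S,S')\|&\lesssim\|E(XS,S'Y)\|.\end{aligned}\tag{2}$$
Shrinking $S$ or $S'$ takes a partial trace of $\Delta(S,S')$, and so cannot increase its norm.

At most $L$ patterns occur on any set of taxa. Hence $E$ and the entries of $\Delta$ can be stored as matrices of order at most $L^2$, and their norms can be computed by SVD.

**Lemma 11** *Let $B$ be a side of a split of $T$. Suppose that $(X,Y)$ agrees with $B$ and fails. Then $r<m^2$. Moreover, appending the observables that Theorem 9 finds for $E(X,Y)$ gives a probe of order $r+1$ on $(X,Y)$.*

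*Proof* The operator $E(X,Y)$ is within $2\epsilon$ of product rank $m^2+r\le2m^2$. By Lemma 8, the observables found satisfy $|E(X,Y)[O\otimes O']|\ge\theta^2$. This contraction is the Schur complement of $M$ in the enlarged matrix, whose determinant therefore has modulus at least $\gamma_{r+1}$.

If $r=m^2$, the enlarged matrix is entrywise within $2\epsilon$ of a singular one. Its determinant then has modulus at most $C\epsilon<\gamma_{m^2+1}$, a contradiction. ∎

## 4 Listing the candidate splits

Exponentially many sets may have small $\delta_m$, so we cannot list them. We instead list partitions of the taxa, aiming to express each split of $T$ as a union of parts.

The algorithm maintains two sets $X,Y$ and a partition of the other taxa into *cells*. A *window* is a union of at most $K=13m^{11}$ cells. For nonempty sets $S,S'$ and distinct cells $b,b'$, put
$$\tau(S,S')=\theta^{1/4}(|S||S'|)^{-4m},\qquad[b,b']=\Gamma(b)\Gamma(b')-\Gamma(b')\Gamma(b).$$
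To *guess* means to try every possibility in a separate branch.

**Algorithm 12 (Listing partitions)**

**Input:** The tensor $P$ and the number $\eta$.

**Output:** A list of partitions of $[n]$.

**Initialization:** Place in a queue the probe of order 1 with $X_0=Y_0=\emptyset$.

**Loop:** For each probe in the queue, set $X=X_0$ and $Y=Y_0$, make every other taxon a cell, and perform the steps below. Whenever a tested pair fails and $r<m^2$, append observables as in Lemma 11. If the result is a probe, add it to the queue.

1. Test $(X_0S,S'Y_0)$ for every ordered division of a window into two nonempty windows $S,S'$. If some window of at least two cells has $\|\Delta(S,S')\|>\tau(S,S')$ for every such division, merge its cells and repeat this step.

2. Draw an arc $b\to b'$ whenever $(X_0b,b'Y_0)$ fails. Call a remaining cell $b$ *active* if $\|[b,b']\|>\theta^{1/2}$ for some remaining cell $b'$. While active cells exist, guess one of the following moves.
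   - Move all active cells into $Y$.
   - Choose an active cell $b$. Move into $X$ all remaining cells reachable from $b$, including $b$. At the same time, move into $Y$ all other active cells with an arc to $b$.

3. Test $(XS_1,S_2Y)$ for every division of a window $S$ into two windows, allowing empty ones. If $S\ne\emptyset$ and all its divisions with $S_2\ne\emptyset$ fail, move $S$ into $X$. Otherwise, if $S\ne\emptyset$ and all those with $S_1\ne\emptyset$ fail, move $S$ into $Y$. Repeat this step after each move.

4. Guess at most $8m^{11}$ remaining cells, and guess for each whether to move it into $X$ or $Y$. Output the partition formed by $X$, $Y$ and the remaining cells.

**Proposition 13** *Algorithm 12 uses polynomially many operations in $n$ and $L$.*

*Proof* Orders of probes are at most $m^2$, and Steps 1 and 3 are repeated at most $n$ times in each branch. It is enough to show that Step 2 chooses at most $2r^2$ cells.

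Suppose that it chooses $b_1,\dots,b_N$, where $N=2r^2+1$. Let $b_k'$ be a cell that makes $b_k$ active. For $l>k$, the cell $b_l'$ was active at the $k$th move and survived it. So it has no arc to or from $b_k$, and (2) gives $\|[b_k,b_l']\|\lesssim\theta$.

Each entry of $[b_k,b_k']$ has product rank at most $2r$. Apply Lemma 8 to an entry of largest norm, obtaining observables $O_k,O_k'$. Put $y_k=\Gamma(b_k')[O_k']\in\mathbb C^{r^2}$, and let $x_k(y)$ be the chosen entry of the commutator of $\Gamma(b_k)[O_k]$ with $y$. All these vectors and functionals have norm $\lesssim1$, and
$$|x_k(y_k)|\ge\theta^{1/2}/(2r),\qquad|x_k(y_l)|\lesssim\theta\quad(l>k).$$
For $V_k=\theta^2I+\sum_{l\ge k}y_ly_l^*$, the Cauchy–Schwarz inequality gives
$$\frac{\det V_k}{\det V_{k+1}}=1+y_k^*V_{k+1}^{-1}y_k\ge\frac{|x_k(y_k)|^2}{x_kV_{k+1}x_k^*}\gtrsim\theta^{-1}.$$
But $\det V_1/\det V_{N+1}\lesssim\theta^{-2r^2}$, a contradiction. ∎

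For the rest of this section, fix a side $B$ of a split of $T$.

**Lemma 14** *Some branch finishes Step 3 with a passing pair $(X,Y)$ that agrees with $B$, and with every cell contained in $B$ or in $B^c$.*

*Proof* Among the queued probes that agree with $B$, take one of largest order. By Lemma 11, every pair tested with this probe that agrees with $B$ passes.

If a window in Step 1 meets both $B$ and $B^c$, its division along $B$ has $\|\Delta\|\lesssim\theta$. This is below the threshold $\tau$, so the window is not merged. Thus every cell stays on one side.

In Step 2, no arc leads from $B$ to $B^c$. If no active cell lies in $B$, use the first move. Otherwise choose an active $b\subseteq B$ such that every active cell in $B$ that reaches $b$ is also reachable from $b$. The second move then agrees with $B$.

In Step 3 the division along $B$ always passes, so every move agrees with $B$. ∎

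Fix this branch. Call the cells that remain after Step 3 *free*. From now on, windows consist of free cells.

**Lemma 15** *Let $b,b'$ be distinct free cells, and let $S,S'$ be disjoint windows whose union is a window. Then:*

(a) $\|E(X,SY)\|\lesssim\theta$ *and* $\|E(XS,Y)\|\lesssim\theta$;

(b) $\|\Delta(b,b')\|\le2\tau(b,b')$;

(c) $\|\Delta(S,S')\|\lesssim\theta^{1/4}$;

(d) *for orthogonal projections $h$ on $S$ and $h'$ on $S'$,*
$$\rho_{SS'}[h\otimes h']\lesssim\rho_S[h]\,\rho_{S'}[h']+\theta^{1/4}.$$

*Proof* (a) Use induction on the number of cells, starting from the fact that $(X,Y)$ passes. If $S\ne\emptyset$, some division $S=S_1S_2$ with $S_2\ne\emptyset$ passes. By (2) and the induction hypothesis for $S_1$,
$$\rho_{XSY}\approx\lambda(XS_1)\mu(S_2Y)\approx\lambda(X)\Gamma(S_1)\mu(S_2Y)\approx\lambda(X)\mu(SY),$$
with errors $\lesssim\theta$. The other bound is symmetric.

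(b) When Step 1 ends, one of $\Delta(b,b')$ and $\Delta(b',b)$ has norm at most $\tau(b,b')$. They differ by the commutator, which has norm at most $\theta^{1/2}\le\tau(b,b')$ after Step 2.

(c) Every window of at least two cells has a division with $\|\Delta\|\le\theta^{1/4}$. By induction, $\Gamma$ of a window is within $\lesssim\theta^{1/4}$ of the product of $\Gamma$ over its cells in some order. The commutator bound allows any other order.

(d) We have $\rho_{SS'}=(\Gamma(SS')M)_{11}$. By (c), the left side of (d) is within $\lesssim\theta^{1/4}$ of
$$\sum_{i,j}\rho_{SY_0}[h\otimes\beta_j]\,(M^{-1})_{ji}\,\rho_{X_0S'}[\alpha_i\otimes h'].$$
Since $\rho\succeq0$, the outer factors have modulus at most $\rho_S[h]$ and $\rho_{S'}[h']$. ∎

Root $T$ on the edge of the split $\{B,B^c\}$. A *cluster* is the set of leaves below a non-root vertex, so it lies in $B$ or in $B^c$. A cluster *cuts* a cell if it contains some but not all of it. The dependence of $\tau$ on sizes is chosen for the next lemma.

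**Lemma 16** *A cluster $F$ cuts at most $2m^8$ free cells.*

*Proof* We first claim that, for a window $S$, every entry of $\Gamma(S)$ is within $\lesssim\theta$ of product rank $rm^2$ across $F$.

Suppose that $F\subseteq B$. The $\beta_j$ act outside $F$. So the entries of $\lambda(XS)$, and the operators $\lambda(X)v$ for unit vectors $v$, are within $\lesssim\epsilon$ of product rank $m^2$ across $F$. Contracting $\lambda(X)v$ with $\alpha_i$ and taking the trace gives $v_i$, so $\|\lambda(X)v\|_1\gtrsim1$. By Lemma 8, some observable $O$ on $X$ that is a product across $F$ has $|\lambda(X)[O]\,v|\gtrsim1$.

Choose $r$ such observables $O_i$ in turn, each for a vector $v$ annihilated by the earlier rows $\lambda(X)[O_i]$. The matrix $\Omega$ with these rows has $|\det\Omega|\gtrsim1$, so $\|\Omega^{-1}\|\lesssim1$. By Lemma 15(a) and (2), the $i$th row of $\Omega\Gamma(S)$ is within $\lesssim\theta$ of $\lambda(XS)[O_i]$. Multiplying by $\Omega^{-1}$ proves the claim. For $F\subseteq B^c$, use $\mu(SY)\approx\Gamma(S)\mu(Y)$ and $\|v\mu(Y)\|_1\ge\|vM\|_\infty\gtrsim1$ in the same way.

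Put $q=2m^4$. It follows that every entry of $\Delta(S\cap F,S\setminus F)$ is within $\lesssim\theta$ of product rank $q$.

Let $b$ be a free cell cut by $F$. Consider the first merge inside $b$ that produced a cell cut by $F$. Then $F$ induces a division $S_1S_2$ of the merged window, and $|S_1||S_2|\le|b|^2/4$. Therefore
$$\|\Delta(b\cap F,b\setminus F)\|\ge\|\Delta(S_1,S_2)\|>4^{4m}\theta^{1/4}|b|^{-8m}.$$
By Lemma 8, some entry of this matrix has modulus at least $4^{4m}\theta^{1/4}|b|^{-8m}/(2q)$ on a pair of observables $O_b,O_b'$.

Suppose that more than $2m^8\ge qr^2$ cells are cut. Then $q+1$ of them use the same entry $(i,j)$. Index a matrix by these cells:
$$\Phi_{bb'}=\theta^{-1/4}(|b||b'|)^{4m}\,\Delta(b\cap F,b'\setminus F)_{ij}[O_b\otimes O'_{b'}].$$
Its diagonal entries have modulus at least $4^{4m}/(2q)\ge2q+1$. The other entries have modulus at most 2, by Lemma 15(b). So its smallest singular value is at least 1. However, the product rank bound for the union of these cells puts $\Phi$ within $\lesssim\theta^{3/4}$ of rank $q$. This is a contradiction. ∎

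So far we only have information about boundedly many cells at a time. The next lemma uses the tree to turn it into rank bounds. The error threshold is the same at every stage of its induction, because the errors from earlier stages enter only through the product term of Lemma 15(d).

Call a family of free cells *clean* if every union $U$ of at most $m^2+1$ of its members has $\delta_{m^2}(U)^2\le\theta^{1/5}$.

**Lemma 17** *For every cluster $F$, the free cells contained in $F$ form a clean family after at most $4m^{11}$ of them are removed.*

*Proof* This is clear for a leaf. Let $F$ have children $F_1,F_2$, with clean families $\mathcal W_1,\mathcal W_2$ given by induction. Put $R=3m^9$.

Suppose that $F$ contains disjoint windows $S_1,\dots,S_{R+1}$, each with at most $m^2+1$ cells, such that
$$\delta_{m^2}(S_j)^2>\theta^{1/5}\quad\text{for all }j.\tag{3}$$
We will derive a contradiction. The lemma then follows by removing a maximal disjoint collection of such windows, since $R(m^2+1)\le4m^{11}$.

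Let $S$ be the union of the $S_j$. Delete its cells from the $\mathcal W_i$, let $W$ be the union of the cells left in these families, and put $J=F\setminus SW$. Let $D$ be the union of the free cells meeting $J$. Each of them was removed in the induction or is cut by $F_1$ or $F_2$, so there are at most $8m^{11}+4m^8$ of them. Also $J\subseteq XDY$.

**First part: $\delta_R(S)^2\lesssim\theta^{1/4}$.** Let $U$ range over unions of at most $m^2+1$ cells from one $\mathcal W_i$. Let $h_U$ be the projection onto the complement of the leading $m^2$ eigenvectors of $\rho_U$, so that $\rho_U[h_U]\le\theta^{1/5}$. Lemma 7(b), applied to each family, gives projections $\Pi_1,\Pi_2$ of rank at most $m^2$ with
$$Q:=I-n^C\sum_Uh_U\ \preceq\ I-(I-\Pi_1)-(I-\Pi_2)\ \preceq\ \Pi_1\otimes\Pi_2$$
on $\mathcal H_W$. The Hermitian operator $\omega=\rho_F[Q]$ on $SJ$ has two properties.

First, $\rho_F$ is the sum of a positive operator of rank at most $m$ and one of trace at most $\epsilon^2$. Hence $\omega\preceq\rho_F[\Pi_1\otimes\Pi_2]=\omega^0+\omega^1$, where both terms are positive, $\operatorname{rank}\omega^0\le m^5$ and $\operatorname{tr}\omega^1\le\epsilon^2$.

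Second, $DUS$ has at most $K$ cells. By Lemma 15(a,c) and (2),
$$\|\rho_{XDUSY}-\lambda(X)\Gamma(DU)\Gamma(S)\mu(Y)\|_1\lesssim\theta^{1/4}.$$
Let $\mathcal V$ be the span of the entries of $\Gamma(S)$. The coefficients in $Q$ have total modulus $\lesssim1$. So $\omega$ is within $\lesssim\theta^{1/4}$ of $\mathcal V\otimes\mathrm{End}(\mathcal H_J)$.

Now take the diagonal blocks $\omega_y$, for patterns $y\in\Sigma^J$. By the second property, $\omega_y=v_y+z_y$, where $v_y$ is the Hermitian part of an element of $\mathcal V$ and $\sum_y\|z_y\|_1\lesssim\theta^{1/4}$. By the first,
$$v_y\preceq\omega^0_y+e_y,\qquad e_y=\omega^1_y+|z_y|\succeq0,\qquad\sum_y\operatorname{tr}e_y\lesssim\theta^{1/4}.$$
The pairs $(v_y,\operatorname{tr}e_y)$ lie in a real space of dimension at most $2m^4+1$. By Carathéodory's theorem, their sum is a nonnegative combination of that many of them.

Let $h$ project $\mathcal H_S$ onto the complement of the ranges of the selected $\omega_y^0$. Its corank is at most $(2m^4+1)m^5\le R$, and $\sum_y\operatorname{tr}(hv_y)\le\sum_y\operatorname{tr}e_y$. Therefore
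$$\rho_S[h]-n^C\sum_U\rho_{US}[h_U\otimes h]=\sum_y\operatorname{tr}(h\omega_y)\lesssim\theta^{1/4}.$$
Lemma 15(d) now gives $\rho_S[h]\lesssim\theta^{1/5}\rho_S[h]+\theta^{1/4}$. The first term on the right can be absorbed on the left. Thus $\delta_R(S)^2\le\rho_S[h]\lesssim\theta^{1/4}$.

**Second part: some $S_j$ violates (3).** Let $\sigma$ be the truncation of $\rho_S$ to its leading $R$ eigenvalues. Apply Lemma 4 to a basis of its range, with factors $S_1,\dots,S_{R+1}$, and take a factor $S_j$ outside the set that the lemma provides. Since $\rho_S=(\Gamma(S)M)_{11}$, Lemma 15(c) and the first part give
$$\sigma=\sum_{i=1}^rU_i\otimes V_i+Z,\qquad\|Z\|_1\lesssim\theta^{1/4},$$
where $V_i$ acts on $S_j$ and $U_i$ on the rest of $S$.

By Lemma 4(b) and Markov's inequality, some functional $g$ on $S_j$ is bounded below by $1/C$ on the range of $\sigma$ and satisfies $\|gZ\|_{\mathrm F}\le C\|Z\|_1$. Let $\Pi$ project $\mathcal H_{S_j}$ onto the span of the $r$ vectors $(gV_i)^*$. Then $g\sigma(I-\Pi)=gZ(I-\Pi)$, so $\|\sigma(I-\Pi)\|_{\mathrm F}\lesssim\theta^{1/4}$. As $\sigma$ has rank at most $R$, the same bound holds in trace norm. Hence
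$$\delta_{m^2}(S_j)^2\le\rho_{S_j}[I-\Pi]\lesssim\theta^{1/4},$$
which contradicts (3). ∎

**Theorem 18** *Suppose that $\mathrm{score}_m(T)\le\epsilon$. For every side $B$ of a split of $T$, Algorithm 12 outputs a partition such that $B$ is a union of parts and every union $A$ of parts has $\delta_{m^5}(A)\le\eta$.*

*Proof* Apply Lemma 17 to $B$ and $B^c$. In Step 4, move the exceptional cells to their correct sides. Let $W\subseteq B$ and $W'\subseteq B^c$ be unions of remaining cells. By Lemma 7(a), each has
$$\delta_{m^2}^2\le(n^C\theta^{1/5})^{1/m^2}\le(\eta/3)^2,$$
where the last step uses $\Lambda\ge n/\eta$. Up to complement, every union of parts has the form $W\cup W'$ or $(B\setminus W)\cup W'$. Lemma 5(a) finishes the proof. ∎

## 5 Tree-construction algorithm

We build the tree from the top down. Each round divides a set $A$ into pieces of at most half its size. The pieces obey the same rank bound as $A$, and the error grows by a constant factor.

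Put $s=m^5$ and $N=s^4+1$. A *skeleton* is a rooted tree with at most $6N+6$ nodes, each having at most two children. The constant $C_2\ge1$ is supplied by Lemma 20.

**Algorithm 19 (Dividing a set)**

**Input:** The list from Algorithm 12, a number $\xi\ge\eta$, and a set $A$ with $|A|\ge2$ and $\delta_{s^4}(A)\le\xi$.

**Output:** A partition of $A$ into pieces, and a rooted binary tree whose leaves are the pieces.

**Loop:** Guess a skeleton. For each non-root node $j$, guess a listed partition $\mathcal P_j$ and at most $N$ of its parts, marking each of these *in* or *out*. Give the root the partition $\{[n]\}$, with its one part marked in. Then perform the following steps.

1. Find unions $D_j'$ of parts of $\mathcal P_j$ that respect the marks, such that the set of each child lies in the set of its parent and siblings have disjoint sets. With one Boolean variable for each part of each $\mathcal P_j$, this is an instance of 2-SAT. Discard the guess if there is no solution.

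2. Let $I_j'$ be $D_j'$ minus the sets of its children. Divide $D_j'$ into $I_j'$ and the union of the children's sets, and divide this union between the children. Divide $I_j'$ by removing the parts of $\mathcal P_j$ one at a time. Divide each resulting set in the same way by the partition of the first child, and then by that of the second.

3. Intersect all these sets with $A$, delete empty sets, and suppress nodes with one child. Return the resulting tree if every piece has size at most $|A|/2$ and $\delta_{s^4}\le C_2\xi$, and every set in the tree has $\delta_{s^7}\le C_2\xi$.

There are polynomially many guesses, and each takes polynomial time.

**Lemma 20** *For a suitable $C_2=C_2(m)$, Algorithm 19 returns a tree.*

*Proof* Call a set $I$ *light* if $|A\cap I|\le|A|/2$ and $\delta_s(A\cap I)\le C\xi$, where $C\ge1$ is the constant of Lemma 6 for $a=s^4$. Otherwise call it *heavy*. By that lemma, a disjoint collection of sets with $\delta_s\le\xi$ has at most $N$ heavy members. Empty sets and singletons are light.

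Root $T$ on any edge. Consider the connected sets of vertices with at most three boundary edges. By Lemma 5(a), their leaf sets have $\delta_{m^3}\le3\epsilon\le\xi$. Among those with heavy leaf sets, at most $N$ can be pairwise disjoint. So at most $N$ vertices meet all of them: repeatedly take the top vertex of a set not yet met whose top vertex is deepest.

Add the root to these vertices, close under lowest common ancestors, and add the children of all vertices obtained. The result has at most $6N+6$ vertices and is still closed under lowest common ancestors. Ordered by ancestry, it is a skeleton.

Let $D_j$ be the set of leaves below $j$, and let $I_j$ be $D_j$ minus the sets of its children in the skeleton. Delete from $T$ the edge above each non-root skeleton vertex. The $I_j$ are the leaf sets of the components. Each component has at most three boundary edges, and either is a single vertex or avoids the vertices first chosen. So every $I_j$ is light.

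For each non-root $j$, take the partition $\mathcal P_j$ that Theorem 18 gives for $D_j$. It has at most $N$ heavy parts. Mark them according to whether they lie in $D_j$. The sets $D_j$ solve the 2-SAT instance, so Step 1 finds some solution $D_j'$.

Every piece has the form $A\cap c$. Here $c$ is an intersection of at most three parts, one from $\mathcal P_j$ and one from the partition of each child of $j$. If all these parts are marked, then $c\subseteq I_j$. Otherwise one of them is light. In both cases $c$ lies in a light set $I$, and the piece equals $(A\cap I)\cap c$. It therefore has size at most $|A|/2$, and Lemma 5(b) gives $\delta_{s^4}\le C_2\xi$.

Every other set in the tree is the intersection of $A$ either with at most three unions of parts or with a disjoint union of two of them. Lemma 5 gives $\delta_{s^7}\le C_2\xi$. So this guess is accepted. ∎

*Proof of Theorem 2* Put $d=\lceil\log_2n\rceil$, and run Algorithm 12 with $\eta_0=\eta C_2^{-d}$ in place of $\eta$. The corresponding $\epsilon$ is at least $(\eta/n)^C$, for a constant $C=C(m)$.

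Apply Algorithm 19 to $A=[n]$ with $\xi=\eta_0$. Then apply it recursively to each piece with at least two taxa, multiplying $\xi$ by $C_2$ at each level. Step 3 verifies the input conditions of the next calls, so every call succeeds by Lemma 20.

There are at most $d$ levels and fewer than $n$ calls. Substituting the trees into one another and removing the root gives a binary tree $T'$. Each of its splits has $\delta_{m^{35}}\le C_2^d\eta_0=\eta$. ∎

## 6 Performance analysis

### 6.1 Building trees from sampled sites

Theorem 2 treats sampling error and error in the model in the same way.

**Corollary 21** *For every $m\ge2$ there is a constant $C$ with the following property. Let $0<\eta\le1$ and $0<p<1$. Let $P$ be a probability distribution on $\Sigma^n$ within Frobenius distance $(\eta/n)^C\|P\|$ of a general Markov distribution on a binary tree, with $m$ hidden states and arbitrary parameters. From*
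$$\ell\ge\frac{(n/\eta)^{2C}}{p\,\|P\|^2}$$
*independent sites, one can find in time polynomial in $n$ and $\ell$ a tree $T'$ that, with probability at least $1-p$, has $\mathrm{score}_{m^{35}}(T')\le\eta$ for $P$.*

*Proof* The empirical distribution $\hat P$ has at most $\ell$ nonzero entries, and $\mathbb E\|\hat P-P\|^2\le1/\ell$. With probability at least $1-p$, therefore, $\|\hat P-P\|\le(\eta/n)^C\|P\|$. Distance to the matrices of bounded rank is 1-Lipschitz. So for $C$ large enough, Theorem 2 applies to $\hat P$ with $\eta/2$, and its conclusion transfers to $P$. ∎

If a site is constant with probability $\kappa$, then $\|P\|^2\ge\kappa^2/|\Sigma|$. For a fixed alphabet, the sample size and running time are thus polynomial in $n/\eta$ whenever $\kappa$ is at least an inverse polynomial in $n$. For long trees, $\|P\|$ can be exponentially small and the bound is then exponential.

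### 6.2 Limits of the guarantee

We have not optimized the exponent 35, and we have not implemented the algorithm. The error guarantee has the form $n\cdot\mathrm{score}_m(T)^{1/C}$, which is weaker than a multiplicative approximation. We do not know whether it can be made linear in $\mathrm{score}_m(T)$ for every $m$, with a factor polynomial in $n$.

The explicit list of entries is used to compute trace norms of marginals on large sets of taxa. It would be interesting to obtain the same result from weaker access to the tensor, such as copies of the corresponding quantum state.

## References

Allman, E. S. and Rhodes, J. A. (2008). Phylogenetic ideals and varieties for the general Markov model. *Adv. Appl. Math.* 40, 127–148.

Anandkumar, A., Chaudhuri, K., Hsu, D., Kakade, S. M., Song, L. and Zhang, T. (2011). Spectral methods for learning multivariate latent tree structure. arXiv:1107.1283.

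Ballani, J. and Grasedyck, L. (2014). Tree adaptive approximation in the hierarchical tensor format. *SIAM J. Sci. Comput.* 36, A1415–A1431.

Bojańczyk, M., Pilipczuk, M., Przybyszewski, W., Sokołowski, M. and Stamoulis, G. (2025). Low rank MSO. arXiv preprint.

Cadney, J., Huber, M., Linden, N. and Winter, A. (2014). Inequalities for the ranks of multipartite quantum states. *Linear Algebra Appl.* 452, 153–171.

Casanellas, M. and Fernández-Sánchez, J. (2011). Relevant phylogenetic invariants of evolutionary models. *J. Math. Pures Appl.* 96, 207–229.

Cedillo Vayson de Pradenne, C. and Cotler, J. (2026). Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148.

Cohen, O. I. (2026). Learning the topology of tree tensor networks with optimal copy complexity. arXiv:2611.38807.

Cryan, M., Goldberg, L. A. and Goldberg, P. W. (2001). Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM J. Comput.* 31, 375–397.

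Eriksson, N. (2005). Tree construction using singular value decomposition. In L. Pachter and B. Sturmfels (eds.), *Algebraic Statistics for Computational Biology*, 347–358. Cambridge University Press.

Grasedyck, L. (2010). Hierarchical singular value decomposition of tensors. *SIAM J. Matrix Anal. Appl.* 31, 2029–2054.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.* 78, 1460–1480.

Jaffe, A., Amsel, N., Aizenbud, Y., Nadler, B., Chang, J. T. and Kluger, Y. (2021). Spectral neighbor joining for reconstruction of latent tree models. *SIAM J. Math. Data Sci.* 3, 113–141.

Mossel, E. and Roch, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.* 16, 583–614.

Naor, A., Regev, O. and Vidick, T. (2014). Efficient rounding for the noncommutative Grothendieck inequality. *Theory of Computing* 10, 257–295.

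Oum, S. and Seymour, P. (2006). Approximating clique-width and branch-width. *J. Combin. Theory Ser. B* 96, 514–528.

Oum, S. and Sokołowski, M. (2026). Polynomial-size encoding of all cuts of small value in integer-valued symmetric submodular functions. arXiv:2603.10710.

Snyman, J., Fox, C. and Bryant, D. (2021). Parsimony and the rank of a flattening matrix. arXiv:2111.14961.

Van den Nest, M., Dür, W., Vidal, G. and Briegel, H. J. (2007). Classical simulation versus universality in measurement-based quantum computation. *Phys. Rev. A* 75, 012337.
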